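\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cc}{\mathfrak c}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Drift Estimation from Dependent Copies of a Fractional SDE]
{On Nearly Minimax Estimation of a Periodic Drift in Fractional SDE from
Copies with a Pseudorandom Dependence Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Brownian motion; Dependent copies; Least squares
estimator; Minimax rate; Random graphs}

\begin{abstract}
We observe $N$ copies of the solution of $dX_t=b(X_t)dt+\sigma dB_t$ on a
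fixed time interval, where $B$ is a fractional Brownian motion of known index
$H\in(0,1)$, and $b$ is periodic and $\beta$-H\"older with $\beta\ge1$. The
noises are driven by Brownian motions of a common filtration. Two copies are
independent unless they are joined in a graph of mean degree about
$d\le N/2$, and the dependence is otherwise unknown. Under a pseudorandomness
condition, which Erd\H os--R\'enyi graphs satisfy with high probability, we
prove that the minimax integrated risk for $b$ is
\[
N^{-\frac{2\beta}{2\beta+1/H-1}}+
\big(\sqrt d/N\big)^{\frac{2\beta}{2\beta+(1/H-3/2)_+}}
\]
up to powers of $\log N$. It is attained by a computable least squares
estimator. The cost of dependence has a transition at $H=2/3$, above which
it is the same as for one real parameter.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
Fix $T>0$, $x_0\in\mathbb R$ and $\sigma\neq0$, and let $X$ solve
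\begin{equation}\label{e:sde}
X_t=x_0+\int_0^tb(X_u)du+\sigma B_t\ ;\ t\in[0,T],
\end{equation}
where $B$ is a fractional Brownian motion of Hurst index $H\in(0,1)$. Both
$H$ and $\sigma$ are known. The function to estimate, $b$, belongs to the
ball $\mathcal B$ of radius $L>0$ in the space of $1$-periodic
$\beta$-H\"older functions, with $\beta\ge1$ (for an integer $\beta$, the
derivative of order $\beta-1$ is Lipschitz). The data are $N\ge3$
copies $X^1,\dots,X^N$ of $X$, observed in continuous time.

\medskip
Inference on the drift of a fractional equation began with one long path.
Kleptsyna \& Le Breton \cite{KL} and Tudor \& Viens \cite{TV} use the
likelihood, while Hu et al.\ \cite{HNZ} and Comte \& Marie \cite{CM19} use
Skorokhod's integral. For independent copies and $H=1/2$, the projection
estimator of Comte \& Genon-Catalot \cite{CGC} has the usual rate
$N^{-2\beta/(2\beta+1)}$. Beyond that case, two difficulties appear.
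\begin{itemize}
\item When $H\neq1/2$, Skorokhod's integral involves the unknown drift. For
$H>1/2$ and independent copies, Comte \& Marie \cite{CM21} obtain the rate
$N^{-2\beta/(2\beta+3)}$, on a compact interval, for an oracle built on this
integral. Marie \cite{M} makes the parametric estimator computable through
a fixed point, under sign conditions and for a small enough $T$. This idea is
carried to projection estimators in \cite{M2}, and to multiplicative noise
with $H>1/3$ in Amorino et al.\ \cite{ACM}.
\item The copies may be dependent. In \cite{M}, which is our starting point,
dependence is described by the set $\mathcal R_N$ of pairs of dependent
copies, and the risk bound is of order $N^{-1}(1+|\mathcal R_N|/N)$. For
$H=1/2$ and a constant, sparse correlation matrix $R$, Comte \& Marie
\cite{CM23} obtain a variance term of order
$mN^{-1}(1+N^{-1}\sum_{i\ne k}|R_{ik}|)$ in dimension $m$. In both bounds,
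$N$ is replaced by a smaller effective sample size. The same is true of the
concentration inequalities of Janson \cite{J} and Wang et al.\ \cite{WGR}.
\end{itemize}
We determine what dependence costs for a typical set $\mathcal R_N$ of a
given size, and for every $H$.

\medskip
Let $\mathcal R_N$ be a symmetric set of pairs $(i,k)$ with $i\ne k$, seen
as a graph on $\{1,\dots,N\}$. Recall that $B_t=\int_0^tK_H(t,u)dW_u$, where
$K_H$ is the usual Volterra kernel and $W$ is a Brownian motion generating
the same filtration as $B$. Let $\mathcal C(b)$ be the set of all laws of
$(X^1,\dots,X^N)$ such that:
\begin{itemize}
\item $X^i$ solves \eqref{e:sde} with the noise
$B^i_t=\int_0^tK_H(t,u)dW^i_u$, and each of $W^1,\dots,W^N$ is a Brownian
motion with respect to one common filtration;
\item $X^i$ and $X^k$ are independent when $i\neq k$ and
$(i,k)\notin\mathcal R_N$.
\end{itemize}
Constant correlations are allowed. So are correlations which vary with time
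and with the past of all the copies, as in a market with stochastic
correlation. With $\|.\|$ the norm of $\mathbb L^2([0,1])$, the minimax risk is
\[
\mathfrak r_N:=\inf_{\overline b}\ \sup_{b\in\mathcal B}\
\sup_{\PP\in\mathcal C(b)}\E(\|\overline b-b\|^2),
\]
where the estimator $\overline b$ may use $\mathcal R_N$.

Fix $p\in[0,1/2]$ and put $d:=Np$. Let $M$ be the matrix with zero diagonal
and entries $M_{ik}:=\one_{(i,k)\in\mathcal R_N}-p$ for $i\ne k$.

\begin{assumption}\label{a:graph}
For a constant $\kappa>0$ and every $S\subset\{1,\dots,N\}$,
\[
\|M_S\|_\square:=\max_{x,y\in[-1,1]^S}\sum_{i,k\in S}M_{ik}x_iy_k
\le\kappa\log(N)\,|S|\big(1+\sqrt{p|S|}\big).
\]
\end{assumption}

The Erd\H os--R\'enyi graph $G(N,p)$ satisfies this condition with
$\kappa=10$ and probability at least $1-1/N$ (Proposition \ref{p:ER}). The
condition implies that $1+d$ and $1+|\mathcal R_N|/N$ agree up to
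logarithmic factors. It is in force throughout the paper.

\medskip\noindent
{\bf Notation.} The letter $\cc$ stands for positive constants depending only
on $H,T,x_0,\sigma,\beta,L,\kappa$, and on the order of a moment when one
is involved. We write $U\lesssim V$ when $U\le\cc(\log N)^{\cc}V$.

\begin{theorem}\label{t:main}
Let $H\in(0,1)$, $T>0$, $\beta\ge1$ and $0\le d\le N/2$. Under Assumption
\ref{a:graph},
\[
\rho_N\lesssim\mathfrak r_N\lesssim\rho_N,
\quad\text{where}\quad
\rho_N:=N^{-\frac{2\beta}{2\beta+1/H-1}}+
\Big(\frac{\sqrt d}{N}\Big)^{\frac{2\beta}{2\beta+(1/H-3/2)_+}}.
\]
\end{theorem}

The first term is the rate for independent copies. The point of the theorem
is the second term, which has the following consequences, all up to
logarithmic factors.
\begin{enumerate}
\item For $H\le2/3$, dependence costs nothing as long as
$d\le N^{1/(2\beta+1/H-1)}$.
\item For $H\ge2/3$, dependence only adds $\sqrt d/N$ to the risk. This is
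also its cost for one real drift parameter (Proposition \ref{p:param}).
\item The rate is polynomial even when half of all the pairs may be
dependent. For $H=1/2$, it is then $N^{-2\beta/(4\beta+1)}$.
\item For a real parameter the data are worth $N_d:=N/(1+\sqrt d)$
independent copies. For the function $b$ they are worth polynomially more,
as soon as $d$ is a positive power of $N$.
\end{enumerate}
The mechanism is the following. At a given time, only about $N/n$ copies
carry information on a given detail of $b$ of width $1/n$. Among them the
mean degree is $d/n$, and correlations can multiply a variance by about
$1+\sqrt{d/n}$, but not more.

The upper bound is attained by a least squares estimator. Let $\mathcal S_m$
be the space of real trigonometric polynomials of degree at most $m$, let
$I:=[T/2,T]$, and put
\begin{equation}\label{e:est}
\widehat b_m:=\underset{g\in\mathcal S_m}{\arg\min}\ \frac1N\sum_{i=1}^N
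\Big(\int_IQ^i_t(g)^2dt-2\int_IQ^i_t(g)dZ^i_t\Big),
\qquad
\widetilde b_m:=(-L)\vee\widehat b_m\wedge L,
\end{equation}
with $\widehat b_m:=0$ if there is no unique minimizer. The processes
$Q^i(g)$ and $Z^i$ are explicit transforms of $X^i$ (Subsection
\ref{s:lik}), and the stochastic integral is It\^o's. Computing
$\widehat b_m$ amounts to solving a linear system. The graph enters only
through $d$, in the choice of $m$.

\medskip
Section \ref{s:basics} gathers facts on the likelihood and on the
correlation matrices allowed by $\mathcal R_N$. Section \ref{s:one} studies
the information carried by one path. The two halves of Theorem \ref{t:main}
are proved in Sections \ref{s:upper} and \ref{s:lower}.

\section{Basics on the likelihood and on dependent copies}\label{s:basics}
\subsection{The likelihood of one path}\label{s:lik}
Put
\[
\alpha:=H-\frac12\quad\text{and}\quad s:=\frac\alpha H=1-\frac1{2H}<\frac12.
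\]
Fix $\gamma\in(2\alpha_+,H)$, and let $|\varphi|_\gamma$ be the sum of the
uniform norm and the $\gamma$-H\"older seminorm of $\varphi$ on $[0,T]$. For
a $\gamma/2$-H\"older function $\varphi$, set
\begin{equation}\label{e:Q}
(\QQ\varphi)_t:=c_{H,\sigma}\Big[t^{-\alpha}\varphi_t+\alpha\int_0^t
\frac{\varphi_t-(t/u)^\alpha\varphi_u}{(t-u)^{\alpha+1}}du\Big].
\end{equation}
For a suitable $c_{H,\sigma}\neq0$, the classical inversion formula for $K_H$
(see Nualart \& Ouknine \cite{NO}) reads
$\int_0^t\varphi_udu=\sigma\int_0^tK_H(t,u)(\QQ\varphi)_udu$. So
$\|\QQ\varphi\|_{\mathbb L^2([0,T])}$ is the norm of $\int_0^\cdot\varphi_udu$
in the Cameron--Martin space of $\sigma B$. The change of variable $u=tv$ in
\eqref{e:Q} shows that $\QQ\varphi$ is continuous on $(0,T]$, and bounded by
$\cc t^{-\alpha}|\varphi|_{\gamma/2}$. By interpolation,
\begin{equation}\label{e:crude}
|(\QQ\varphi)_t|^2\le\cc t^{-2\alpha}\|\varphi\|_\infty|\varphi|_\gamma.
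\end{equation}

Write $Q_t(g):=(\QQ(g\circ X))_t$. Let $Z$ be the image of $X-x_0$ by the
linear transform which recovers $W$ from $\sigma B$ (Norros et al.\
\cite{NVV}):
\[
Z_t:=c_{H,\sigma}\int_0^tv^\alpha\,
d\Big(\int_0^v(v-u)^{-\alpha}u^{-\alpha}dX_u\Big).
\]
It is computed without $b$, and $dZ_t=Q_t(b)dt+dW_t$. A superscript $i$
refers to the copy $X^i$.

Call a drift $a(t,x)$ \emph{admissible} if it is bounded and Lipschitz on
$[0,T]\times\mathbb R$, with bounds of type $\cc$. Let $P_a$ be the law of
the solution of \eqref{e:sde} with drift $a$, and $E_a$ the associated
expectation. By \eqref{e:crude}, the process $A:=\QQ(a(.,X))$ satisfies
$\int_0^TA_t^2dt\le\cc(1+|X|_\gamma)$. This bound has all exponential moments
under $P_0$, by Fernique's theorem. Girsanov's theorem and the
Cauchy--Schwarz inequality then give
\begin{equation}\label{e:gir}
\mathcal L_a:=\frac{dP_a}{dP_0}=
\exp\Big(\int_0^TA_tdZ_t-\frac12\int_0^TA_t^2dt\Big),
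\qquad E_0(\mathcal L_a^q)\le\cc\quad\text{for each }q\in\mathbb R.
\end{equation}

We use the following standard fact twice. If $f\ne0$ belongs to the
Cameron--Martin space of a Gaussian process $G$, then $G=G'+\zeta f$, where
$\zeta$ is a nondegenerate Gaussian variable independent of $G'$. Apply it
to $G=\sigma B$ and $f(t)=t$. The difference of two solutions with the same
$G'$ solves a linear equation with a bounded coefficient. Hence, for $t\in I$,
$X_t$ is an increasing function of $\zeta$ with difference quotients in
$[1/\cc,\cc]$. Consequently,
\begin{equation}\label{e:dens}
\text{under $P_b$, $X_t$ modulo $1$ has a density bounded by $\cc$, for
$t\in I$ and $b\in\mathcal B$.}
\end{equation}

\subsection{The correlation matrices allowed by $\mathcal R_N$}
\begin{proposition}\label{p:ER}
The graph $G(N,p)$ satisfies Assumption \ref{a:graph} with $\kappa=10$, with
probability at least $1-1/N$.
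\end{proposition}
\begin{proof}
Fix $S$ of size $k\ge1$ and $x,y\in\{-1,1\}^S$. Then $x^\top M_Sy$ is a sum of
independent centered variables bounded by $2$, with total variance at most
$2pk^2$. By Bernstein's inequality, it exceeds $2k\sqrt{pu}+2u$ with
probability at most $e^{-u}$. There are at most $(4N)^k\le N^{3k}$ triples
$(S,x,y)$. Take $u=5k\log N$ and sum over $k$.
\end{proof}

Let $\mathcal M$ be the set of $N\times N$ correlation matrices $R$ such that
$R_{ik}=0$ whenever $i\neq k$ and $(i,k)\notin\mathcal R_N$. We need
Grothendieck's theorem in two forms (see Pisier \cite{P}). There is a
universal constant $\mathfrak g$ such that
$\sum_{i,k\in S}M_{ik}\langle u_i,u_k\rangle\le\mathfrak g\|M_S\|_\square$
for all vectors $u_i$ of norm at most $1$. There is also a probability
vector $\pi$ on $S$ such that
$|x^\top M_Sx|\le\mathfrak g\|M_S\|_\square\sum_i\pi_ix_i^2$ for all $x$.
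Their use on sparse random graphs is borrowed from Gu\'edon \& Vershynin
\cite{GV} and Le et al.\ \cite{LLV}. Item (2) below is a bound on the
Lov\'asz number \cite{L} of the induced subgraphs, obtained by the spectral
argument of Juh\'asz \cite{Ju}.

\begin{proposition}\label{p:graph}
Let $S\subset\{1,\dots,N\}$ be nonempty.
\begin{enumerate}
\item If $R\in\mathcal M$ and $x$ is supported in $S$, then
$x^\top Rx\lesssim\|x\|_\infty^2|S|(1+\sqrt{p|S|})$. Moreover,
$\|R\|_{\rm op}\lesssim1+\sqrt d$.
\item There exist $R_S\in\mathcal M$ and
$0<\vartheta_S\lesssim\min\{|S|,\sqrt{|S|/p}\}$ such that
$R_S\succeq\one_S\one_S^\top/\vartheta_S$.
\item Let $U$ be a random subset of $\{1,\dots,N\}$ with $\PP(i\in U)\le z$
for every $i$. If $\{i\in U\}$ and $\{k\in U\}$ are independent whenever
$i\ne k$ and $(i,k)\notin\mathcal R_N$, then
$\E(|U|^2)\lesssim(Nz)^2+Nz$.
\end{enumerate}
\end{proposition}
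\begin{proof}
(1) Assume $\|x\|_\infty\le1$, and write $R_{ik}=\langle u_i,u_k\rangle$ with
unit vectors $u_i$. Since $R\in\mathcal M$,
\[
(1-p)\sum_{i\ne k}R_{ik}x_ix_k
=\sum_{i,k\in S}M_{ik}\langle x_iu_i,x_ku_k\rangle
\le\mathfrak g\|M_S\|_\square.
\]
This proves the first bound. For the second one, split a unit vector into
its entries smaller than $1/N$ in absolute value, and $O(\log N)$ pieces in
which the absolute values differ by a factor at most $2$. Each piece $x$,
with support $S$, has $\|x\|_\infty^2|S|\le4$. Conclude by the triangle
inequality for $x\mapsto(x^\top Rx)^{1/2}$.

(2) If $p|S|<1$, take the identity matrix and $\vartheta_S=|S|$. Otherwise,
put $\mu:=2\mathfrak g\kappa\log(N)(1+\sqrt{p|S|})$. The set
$S':=\{i\in S:\pi_i\le2/|S|\}$ contains at least half of $S$, and
$\|M_{S'}\|_{\rm op}\le\mu$. Repeating this on $S\setminus S'$, we partition
$S$ into at most $\log_2(2N)$ sets with the same bound. If $A'$ is the
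adjacency matrix of one of them, then
\[
{\rm Id}+\frac{A'}{\mu+p}
=\frac{\mu\,{\rm Id}+M_{S'}+p\one\one^\top}{\mu+p}
\succeq\frac p{\mu+p}\one\one^\top.
\]
Let $R_S$ be block diagonal, with these blocks on $S$ and the identity
outside $S$. By Cauchy--Schwarz, one can take
$\vartheta_S=\log_2(2N)(\mu+p)/p\lesssim\sqrt{|S|/p}\le|S|$.

(3) By Assumption \ref{a:graph} and $p\le1/2$, the number of pairs of
$\mathcal R_N$ in $U^2$ is at most $\frac34|U|^2+\cc\log^2(N)|U|$. Let $Y$ be
the number of the other pairs $(i,k)\in U^2$ with $i\neq k$. Then
$|U|^2\le4Y+\cc\log^2(N)|U|$, and $\E(Y)\le(Nz)^2$.
\end{proof}

Let $\PP\in\mathcal C(b)$. By the Kunita--Watanabe inequality,
$d\langle W^i,W^k\rangle_t=R_{ik}(t)dt$ for a process $R(t)$ of correlation
matrices. Each $W^i$ is a function of $X^i$, and independent Brownian motions
have zero covariation. Hence $R(t)\in\mathcal M$ almost everywhere.

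\begin{proposition}\label{p:mom}
Let $\PP\in\mathcal C(b)$ and $q\ge2$, and let $F\in\mathbb L^q(P_b)$ take
values in a Euclidean space. Uniformly in its dimension,
\[
\Big\|\frac1N\sum_{i=1}^NF(X^i)-E_b(F)\Big\|_{\mathbb L^q(\PP)}
\lesssim N_d^{-1/2}\|F\|_{\mathbb L^q(P_b)}.
\]
\end{proposition}
\begin{proof}
By martingale representation, $F(X^i)-E_b(F)=\int_0^Th^i_tdW^i_t$. The sum of
these integrals is a martingale of the common filtration. By Proposition
\ref{p:graph}.(1), the trace of its bracket is
$\lesssim(1+\sqrt d)\sum_i\int_0^T|h_t^i|^2dt$. Apply the
Burkholder--Davis--Gundy inequality, whose constants are dimension free,
then Minkowski's inequality in $\mathbb L^{q/2}$, and then the reverse
Burkholder--Davis--Gundy inequality for each $i$.
\end{proof}

\section{The information carried by one path}\label{s:one}
Let $e_k(x):=e^{2\mathrm i\pi kx}$. For a periodic function $g$ with Fourier
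coefficients $g_k$, put $\|g\|_r^2:=\sum_k(1\vee|k|)^{2r}|g_k|^2$. From now
on, $m$ and $n$ belong to $\{1,2,4,\dots\}$. For $n\ge2$, let $\Delta_ng$ be
the part of $g$ with frequencies $n/2<|k|\le n$. Let $\Delta_1g$ be its part
with $|k|\le1$.

Fix an even smooth function $\eta\ge0$, supported in $\{1/4\le|x|\le2\}$ and
equal to $1$ on $\{1/2\le|x|\le1\}$. Put
\[
\psi_1:=e_{-1}+e_0+e_1,\qquad
\psi_n:=\frac1n\sum_k\eta(k/n)e_k\quad(n\ge2),\qquad
\psi_{n,y}:=\psi_n(.-y).
\]
Let $[x]$ be the distance from $x$ to $\mathbb Z$. By Poisson's summation
formula,
\begin{equation}\label{e:psi}
|\psi_n(x)|+n^{-1}|\psi_n'(x)|\le\cc(1+n[x])^{-2-1/H}.
\end{equation}
Finally, set
\[
w_n(t):=1\vee(n^{1/H}t)^{-\alpha_+}
\quad\text{and}\quad
\|g\|_*:=\sum_nn^s\log^4(2n)\|\Delta_ng\|.
\]
Note that $w_n\le\cc$ on $I$, that $\int_0^Tw_n(t)^2dt\le\cc$, and that
$\|g\|_s\le\cc\|g\|_*$. Also, $\|g\|_*\lesssim\|g\|_s$ on $\mathcal S_m$
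when $m\le N$.

For $H\neq1/2$, $Q_t(\psi_{n,y})$ depends on the whole past of $X$. The next
proposition shows that it is nevertheless small unless $X_t$ is close to $y$.
This is what allows us to work with small induced subgraphs.

\begin{proposition}\label{p:loc}
There are functionals $K_n\ge1$ of the path such that, for every admissible
drift $a$,
\begin{equation}\label{e:tail}
P_a(K_n>x)\le\cc n^{\cc}e^{-x/\cc}\ ;\ x>0,
\end{equation}
and such that, for every $t\in(0,T]$ and $y\in\mathbb R$,
\begin{equation}\label{e:loc}
|Q_t(\psi_{n,y})|\le\frac{\cc K_n^2n^sw_n(t)}{1+n[X_t-y]}.
\end{equation}
Moreover, for every periodic Lipschitz function $g$ and every $q\ge1$,
\begin{equation}\label{e:L2}
\|Q(\Delta_ng)\|_{\mathbb L^2(I)}\le\cc K_n^{5/2}\log(2n)n^s\|\Delta_ng\|,
\qquad
E_a\big(\|Q(g)\|_{\mathbb L^2(I)}^q\big)\le\cc\|g\|_*^q.
\end{equation}
\end{proposition}
\begin{proof}
{\bf Step 1.} Put $\tau:=n^{-1/H}$, so that $\tau^{-\alpha}=n^s$. Let $K_n$
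be the smallest number at least $1$ such that, for all $0\le u\le t\le T$,
all $y$, and all frequencies $k$ of $\psi_n$,
\begin{align}
n|X_t-X_u|&\le K_n\max\{((t-u)/\tau)^\gamma,((t-u)/\tau)^H\},\label{e:Ka}\\
\Big|\int_u^te_k(X_v)dv\Big|&\le K_n\sqrt{\tau(t-u)},\label{e:Kb}\\
n\int_0^T\one_{[X_v-y]\le1/n}\,dv&\le K_n.\label{e:Kc}
\end{align}
By \eqref{e:gir} and Cauchy--Schwarz, it is enough to prove \eqref{e:tail}
for $a=0$. Then, given the past $\mathcal F_u$, the variable $X_v$ is
Gaussian with variance at least $(v-u)^{2H}/\cc$, by the Mandelbrot--Van Ness
representation. Each union bound below has at most $\cc n^{\cc}$ terms.

For \eqref{e:Ka} with $t-u\le\tau$, apply self-similarity and Fernique's
theorem on each interval $[j\tau,(j+2)\tau]$. For $t-u>\tau$, add the
Gaussian tail bound for the increments between points of $\tau\mathbb N$.

For \eqref{e:Kb}, we follow Catellier \& Gubinelli \cite{CG}. The cases
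$n=1$ and $t-u\le\tau$ are trivial, so we may assume that $n\ge2$,
$u\in\tau\mathbb N$ and $t=u+l\tau$. Since $|k|\ge n/4$,
\[
|E_0(e_k(X_v)|\mathcal F_{v'})|\le\exp\big(-((v-v')/\tau)^{2H}/\cc\big)
\ ;\ v>v'.
\]
So the martingale $j\mapsto E_0(\int_u^te_k(X_v)dv|\mathcal F_{u+j\tau})$ has
its initial value and its increments bounded by $\cc\tau$. Azuma's
inequality gives a Gaussian tail at the scale $\tau\sqrt l$.

For \eqref{e:Kc}, we have
$P_0([X_v-y]\le2/n\,|\,\mathcal F_u)\le\cc n^{-1}(v-u)^{-H}$. By successive
conditioning, the $l$-th moment of $n\int_0^T\one_{[X_v-y]\le2/n}dv$ is at
most $\cc^ll!$, with $\cc$ independent of $l$. This variable thus has an
exponential tail. Take a union bound over $y\in\{0,1/n,\dots,1\}$.

\medskip\noindent
{\bf Step 2.} Fix $t$ and $y$, and put
\[
\varphi_u:=\psi_n(X_u-y),\qquad
\Lambda:=1\vee\frac{n[X_t-y]}{2K_n},\qquad
\ell:=\tau\Lambda^{1/H}.
\]
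Let $u\in[0,t]$ satisfy $t-u\le\ell$. By \eqref{e:Ka},
$1+n[X_u-y]\ge\Lambda$. Hence \eqref{e:psi} gives
\begin{equation}\label{e:near}
|\varphi_u|\le\cc\Lambda^{-2-1/H},\qquad
|\varphi_t-\varphi_u|\le\cc K_n\Lambda^{-2-1/H}((t-u)/\tau)^\gamma.
\end{equation}
For $t-u>\tau$, the second bound follows from the first. For $t-u\le\tau$, it
follows from the mean value theorem, because $X$ visits every point between
$X_u$ and $X_t$ during $[u,t]$.

Take $h:=t$ if $t\le\ell$, and $h:=\ell/2$ otherwise. Formula \eqref{e:Q} can
be written as
\[
\frac{(\QQ\varphi)_t}{c_{H,\sigma}}=h^{-\alpha}\varphi_t
+\alpha\int_{t-h}^t\frac{\varphi_t-(t/u)^\alpha\varphi_u}{(t-u)^{\alpha+1}}du
-\alpha\int_0^{t-h}\frac{(t/u)^\alpha}{(t-u)^{\alpha+1}}\varphi_udu.
\]
In both cases,
$\int_{t-h}^t|(t/u)^\alpha-1|(t-u)^{-\alpha-1}du\le\cc h^{-\alpha}$, and
$t\wedge(\tau/2)\le h\le\tau\Lambda^{1/H}$. By \eqref{e:near}, the first two
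terms are bounded by
\[
\cc K_n\Lambda^{-2-1/H}h^{-\alpha}\big(1+(h/\tau)^\gamma\big)
\le\cc K_nn^sw_n(t)/\Lambda.
\]

The last term is present only when $t>\ell$. The Fourier coefficients of
$\psi_n$ have an $\ell^1$-norm bounded by $\cc$, so \eqref{e:Kb} gives
$|\int_u^v\varphi|\le\cc K_n\sqrt{\tau(v-u)}$. We integrate by parts on
dyadic pieces. On the piece of $[t/2,t-h]$ where
$2^jh\le t-u\le2^{j+1}h$, the weight has its supremum and total variation
bounded by $\cc(2^jh)^{-\alpha-1}$. On $[2^{-j-1}t,2^{-j}t]$ with $j\ge1$,
they are bounded by $\cc2^{j\alpha}t^{-\alpha-1}$. The last term is therefore
at most
\[
\cc K_n\sqrt\tau\Big(\sum_{j\ge0}(2^jh)^{-H}
+t^{-H}\sum_{j\ge1}2^{-j(1-H)}\Big)
\le\cc K_n\sqrt\tau\,\ell^{-H}=\cc K_nn^s/\Lambda.
\]
Since $1+n[X_t-y]\le3K_n\Lambda$, this proves \eqref{e:loc}.

\medskip\noindent
{\bf Step 3.} The function $f:=\Delta_ng$ satisfies
$f=n\int_0^1f(y)\psi_{n,y}dy$. By \eqref{e:loc} and Cauchy--Schwarz,
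\[
Q_t(f)^2\le\cc K_n^4n^{2s}\log(2n)\int_0^1\frac{nf(y)^2}{1+n[X_t-y]}dy
\ ;\ t\in I.
\]
By \eqref{e:Kc}, $n\int_0^T(1+n[X_t-y])^{-1}dt\le\cc K_n\log(2n)$. This gives
the first bound in \eqref{e:L2}. The Fourier series of $g$ converges for
$\|.\|_1$, hence in the $1/2$-H\"older norm, so $Q(g)=\sum_nQ(\Delta_ng)$. The
second bound follows, because \eqref{e:tail} bounds each $\mathbb L^q$-norm
of $K_n$ by $\cc\log(2n)$.
\end{proof}

Define the random bilinear form $J(f,g):=\int_IQ_t(f)Q_t(g)dt$ and its mean
$\Gamma(f,g):=E_b(J(f,g))$.

\begin{proposition}\label{p:coer}
There is a number $\mathfrak d_N\in(0,1]$, with $1/\mathfrak d_N\lesssim1$,
such that $\Gamma(g,g)\ge\mathfrak d_N\|g\|_s^2$ for all $b\in\mathcal B$,
$m\le N$ and $g\in\mathcal S_m$.
\end{proposition}
\begin{proof}
{\bf Step 1.} Assume first that $b=0$. Let $\overline W$ agree with $W$ on
$[0,T/2]$, and have increments independent of $W$ afterwards. Let
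$\overline X$ be the associated process, and put
$\Phi(g):=g\circ X-g\circ\overline X$. This function vanishes on $[0,T/2]$,
and so does $\QQ\Phi(g)$. Hence
\[
\mathcal E(g):=\E\big(\|\QQ\Phi(g)\|_{\mathbb L^2([0,T])}^2\big)
\le4E_0(J(g,g)).
\]

Fix a smooth function $\chi:[0,T]\to[0,1]$ with $\chi_0=0$ and $\chi=1$ on
$[T/4,T]$. Shifting both $W$ and $\overline W$ by
$\int_0^\cdot(\QQ\chi')_udu$ shifts both paths by $\chi$. Thus the constant
$(1,1)$ is in the Cameron--Martin space of $(X,\overline X)$ restricted to
$I$. On $I$, this pair is therefore of the form
$(Y+\zeta,\overline Y+\zeta)$, with $\zeta$ Gaussian and independent of
$(Y,\overline Y)$. The density of $\zeta$ modulo $1$ is bounded below, and
$\zeta$ enters $\Phi(e_k)$ only through the factor $e_k(\zeta)$. By
Parseval's identity,
\begin{equation}\label{e:dec}
\mathcal E(g)\ge\frac1\cc\sum_k|g_k|^2\mathcal E(e_k).
\end{equation}

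\medskip\noindent
{\bf Step 2.} Let $k\ne0$ and $\tau:=\varepsilon|k|^{-1/H}$, where
$\varepsilon\in(0,T/4]$ is chosen below. Place at least $1/(\cc\tau)$
consecutive intervals $[u_j-\tau,u_j+\tau]$ in $I$, and put
$h_j:=\one_{[u_j,u_j+\tau]}-\one_{[u_j-\tau,u_j]}$. The second differences
$\int h_jdB$ have covariances bounded by
$\cc\tau^{2H}(1+|j-j'|)^{2H-4}$. Their covariance matrix thus has norm at
most $\cc\tau^{2H}$. By duality in the Cameron--Martin space,
\[
\sum_j\Big|\int_Ih_j(v)\Phi(e_k)_vdv\Big|^2
\le\cc\tau^{2H}\|\QQ\Phi(e_k)\|_{\mathbb L^2([0,T])}^2.
\]

The mean of the $j$-th term is
$2\E[{\rm var}(\int h_j(v)e_k(X_v)dv\,|\,\mathcal F_{T/2})]$. Extend $B$ to a
two-sided fractional Brownian motion, with past
$\mathcal G_u:=\sigma(B_v,v\le u)$. The mean conditional variance does not
increase when $\mathcal F_{T/2}$ is replaced by $\mathcal G_{u_j}$. By
stationarity of the increments and self-similarity, the mean of the $j$-th
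term is at least $2\tau^2V(\varepsilon)$, where
\[
V(\varepsilon):=\E\Big[{\rm var}\Big(\int_0^1
e^{2\mathrm i\pi\sigma\varepsilon^HB_v}dv\,\Big|\,\mathcal G_0\Big)\Big]
\underset{\varepsilon\to0}{\sim}
(2\pi\sigma\varepsilon^H)^2\,
{\rm var}\Big(\int_0^1B_vdv\,\Big|\,\mathcal G_0\Big).
\]
The last variance is a positive constant. Fix $\varepsilon$ such that
$V(\varepsilon)>0$. Then
$\mathcal E(e_k)\ge\tau^{1-2H}/\cc\ge|k|^{2s}/\cc$. By \eqref{e:dec},
\[
\|g-g_0\|_s^2\le\cc E_0(J(g,g)).
\]

\medskip\noindent
{\bf Step 3.} The function $Q_t(1)$ is a nonzero multiple of $t^{-\alpha}$.
So, by \eqref{e:L2} and Step 2,
\[
g_0^2\le\cc E_0(J(g,g))+\cc\|g-g_0\|_*^2\lesssim E_0(J(g,g)).
\]
Hence $\|g\|_s^2\lesssim E_0(J(g,g))$. For a general $b$, Cauchy--Schwarz,
\eqref{e:gir} and \eqref{e:L2} give
\[
E_0(J(g,g))^2\le\Gamma(g,g)\,E_0(J(g,g)/\mathcal L_b)
\lesssim\Gamma(g,g)\|g\|_s^2.\qedhere
\]
\end{proof}

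\section{Risk bound on the computable estimator}\label{s:upper}
In this section, $b\in\mathcal B$, $\PP\in\mathcal C(b)$ and $m^2\le N_d$. Put
\[
\widehat\Gamma:=\frac1N\sum_{i=1}^NJ^i,\qquad
\xi(g):=\frac1N\sum_{i=1}^N\int_IQ^i_t(g)dW^i_t,\qquad
v(m):=\frac{m^{1/H-1}+\sqrt d\,m^{(1/H-3/2)_+}}N.
\]
For a linear form $F$ on $\mathcal S_m$, let $\|F\|_{-r}$ be its norm with
respect to $\|.\|_r$. Operator norms of bilinear forms refer to
$(\mathcal S_m,\|.\|_s)$.

Let $b^\perp:=\sum_{n>m}\Delta_nb$ and $D:=\widehat b_m-(b-b^\perp)$. Since
$\|\Delta_nb\|\le\cc n^{-\beta}$, we have $\|b^\perp\|\le\cc m^{-\beta}$ and
$\|b^\perp\|_*\lesssim m^{s-\beta}$. Consider the event
\[
\Omega_N:=\big\{\|\widehat\Gamma-\Gamma\|_{\rm op}
\le\mathfrak d_Nm^{-s_+}/2\big\}.
\]
On $\Omega_N$, the form $\widehat\Gamma$ is positive definite on
$\mathcal S_m$, and the normal equations of \eqref{e:est} read
\begin{equation}\label{e:normal}
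\widehat\Gamma(D,g)=\xi(g)+\widehat\Gamma(b^\perp,g)\ ;\ g\in\mathcal S_m.
\end{equation}

For $t\in(0,T]$, $y\in\mathbb R$ and $0\le j\le\log_2n$, define
\begin{equation}\label{e:S}
S_j(t,y):=\{i:2^j\le1+n[X^i_t-y]<2^{j+1}\}
\quad\text{and}\quad
\overline K_n:=\max_iK_n(X^i).
\end{equation}
The sets $S_j(t,y)$ partition $\{1,\dots,N\}$. By \eqref{e:tail} and a union
bound, each moment of $\overline K_n$ is $\lesssim1$ when $n\le N$, whatever
the joint law of the copies.

\begin{proposition}\label{p:noise}
For every $H\in(0,1)$, we have $\PP(\Omega_N^c)\lesssim1/N$, and
\begin{align}
\E(\|\xi\|_{-2s}^2)&\lesssim v(m),\label{e:xi}\\
\E(\|(\widehat\Gamma-\Gamma)(b^\perp,.)\|_{-s}^2)&\lesssim m^{-2\beta},
\label{e:rem}\\
m^{-2s}\,\E(\|D\|_s^2\one_{\Omega_N})&\lesssim v(m)+m^{-2\beta}.
\label{e:energy}
\end{align}
\end{proposition}
\begin{proof}
{\bf Step 1.} Let $n\le m$ and $t\in I$. Write
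$z(t):=(Q^i_t(\psi_{n,y}))_i$ and $S_j:=S_j(t,y)$. On $S_j$, the entries of
$z(t)$ are bounded by $\cc\overline K_n^2n^s2^{-j}$, by \eqref{e:loc}.
Proposition \ref{p:graph}.(1) and the triangle inequality give
\[
z(t)^\top R(t)z(t)\lesssim\overline K_n^4n^{2s}
\sum_j4^{-j}\big(|S_j|+\sqrt p\,|S_j|^{3/2}\big).
\]
By \eqref{e:dens} and Proposition \ref{p:graph}.(3),
$\E(|S_j|^2)\lesssim(2^jN/n)^2$. By It\^o's isometry and H\"older's
inequality,
\[
\E(\xi(\psi_{n,y})^2)=\frac1{N^2}\int_I\E(z(t)^\top R(t)z(t))dt
\lesssim\frac{n^{2s}}{nN}\Big(1+\sqrt{\frac dn}\Big).
\]
By Parseval's identity, the sum of $|\xi(e_k)|^2$ over the frequencies of
$\Delta_n$ is at most $n^2\int_0^1\xi(\psi_{n,y})^2dy$. Its mean is thus
$\lesssim n^{2s}(n+\sqrt{dn})/N$. Sum over $n\le m$ with the weights
$n^{-4s}$, and recall that $1-2s=1/H-1$: this gives \eqref{e:xi}. With the
weights $n^{-2s}$, we get
\begin{equation}\label{e:xi2}
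\E(\|\xi\|_{-s}^2)\lesssim(m+\sqrt{dm})/N\le m^{2s}v(m).
\end{equation}

\medskip\noindent
{\bf Step 2.} By \eqref{e:tail} and \eqref{e:L2}, each moment of
$\|J\|_{\rm op}$ is $\lesssim1$. The Hilbert--Schmidt norm of $J$ is at most
$\sqrt{2m+1}\,\|J\|_{\rm op}$. By Proposition \ref{p:mom} and Markov's
inequality, for each $q\ge2$,
\[
\PP(\Omega_N^c)\lesssim\big(m^{1+2s_+}/N_d\big)^{q/2}
\le N_d^{-q(1-2s_+)/4}.
\]
Since $s_+<1/2$ and $N_d\ge\sqrt N/2$, a large enough $q$ gives
$\PP(\Omega_N^c)\lesssim1/N$.

\medskip\noindent
{\bf Step 3.} We have
$\|J(b^\perp,.)\|_{-s}^2\le\|J\|_{\rm op}J(b^\perp,b^\perp)$. By
\eqref{e:L2}, its mean is $\lesssim m^{2s-2\beta}$. Since
$m^{2s}\le N_d$, Proposition \ref{p:mom} yields \eqref{e:rem}. By convexity,
we also have
$\E(\|\widehat\Gamma(b^\perp,.)\|_{-s}^2)\lesssim m^{2s-2\beta}$.

Finally, take $g=D$ in \eqref{e:normal}. By Proposition \ref{p:coer},
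\[
\|D\|_s\le\frac2{\mathfrak d_N}
\big(\|\xi\|_{-s}+\|\widehat\Gamma(b^\perp,.)\|_{-s}\big)
\quad\text{on }\Omega_N.
\]
Together with \eqref{e:xi2}, this proves \eqref{e:energy}.
\end{proof}

Truncation does not increase the error, and it bounds the error by $2L$.
Therefore
\begin{equation}\label{e:red}
\E(\|\widetilde b_m-b\|^2)
\lesssim\E(\|D\|^2\one_{\Omega_N})+m^{-2\beta}+1/N.
\end{equation}

\subsection{Case $H\le1/2$}
\begin{proposition}\label{p:up1}
If $H\le1/2$, then
$\E(\|\widetilde b_m-b\|^2)\lesssim m^{-2\beta}+v(m)$.
\end{proposition}
\begin{proof}
Here $s\le0$ and $D\in\mathcal S_m$, so $\|D\|\le m^{-s}\|D\|_s$. Combine
\eqref{e:energy} and \eqref{e:red}.
\end{proof}

\subsection{Case $H>1/2$}
Now $s>0$, and $\|.\|_s$ is stronger than the loss. To recover the factor
$m^{-s}$, we use the Aubin--Nitsche duality argument (see Ciarlet \cite{C}).
The regularity of the dual problem is obtained by difference quotients, from
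the approximate translation invariance of $\Gamma$. Write $f^y:=f(.+y)$.

\begin{proposition}\label{p:trans}
If $H>1/2$, then for all real trigonometric polynomials $f,g$ and all
$|y|\le1$,
\[
|\Gamma(f^y,g^y)-\Gamma(f,g)|\le\cc|y|^s\|f\|_*\|g\|_*.
\]
\end{proposition}
\begin{proof}
Let $F(x):=\int_I(\QQ(f\circ x))_t(\QQ(g\circ x))_tdt$. We must compare
$E_b(F(X+y))$ with $E_b(F(X))$. We go through the path $X+y\chi$, with $\chi$
as in the proof of Proposition \ref{p:coer}.

Under $P_b$, this path has the law $P_a$, for the admissible drift
$a(t,x):=b(x-y\chi_t)+y\chi_t'$. Since $\|a-b\|_\infty\le\cc|y|$,
\eqref{e:crude} and \eqref{e:gir} show that the Kullback--Leibler divergence
between $P_a$ and $P_b$ is at most $\cc|y|$. Their Hellinger distance is
thus at most $\cc|y|^{1/2}$. By Cauchy--Schwarz and \eqref{e:L2},
\[
|E_a(F)-E_b(F)|\le\cc|y|^{1/2}(E_a(F^2)+E_b(F^2))^{1/2}
\le\cc|y|^s\|f\|_*\|g\|_*.
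\]

Next, $\varphi:=f(X+y)-f(X+y\chi)$ vanishes on $[T/4,T]$. By \eqref{e:Q},
\[
\sup_{t\in I}|(\QQ\varphi)_t|\le\cc\int_0^{T/4}u^{-\alpha}|\varphi_u|du.
\]
Under $P_0$, the density of $X_u$ modulo $1$ is at most $\cc u^{-H}$. Hence
$E_0(\varphi_u^2)\le\cc u^{-H}|y|^{2s}\|f\|_s^2$. Since $\alpha+H/2<1$,
Minkowski's inequality gives
\[
E_0(\|\QQ\varphi\|_{\mathbb L^2(I)}^2)^{1/2}\le\cc|y|^s\|f\|_s.
\]
The same holds for $g$. Expand $F(X+y)-F(X+y\chi)$ by bilinearity, multiply
by $\mathcal L_b$, and apply H\"older's inequality under $P_0$ with the
exponents $2,4,4$. By \eqref{e:gir} and \eqref{e:L2}, the latter being used
with the drifts $0$ and $y\chi'$,
\[
E_b(|F(X+y)-F(X+y\chi)|)\le\cc|y|^s\|f\|_*\|g\|_*.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:up2}
If $H>1/2$, then
$\E(\|\widetilde b_m-b\|^2)\lesssim m^{-2\beta}+v(m)$.
\end{proposition}
\begin{proof}
{\bf Step 1.} Let $\phi\in\mathcal S_m$ with $\|\phi\|\le1$. Let
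$u\in\mathcal S_m$ solve $\Gamma(u,g)=\langle\phi,g\rangle$ for all
$g\in\mathcal S_m$. By Proposition \ref{p:coer}, $\|u\|_s\lesssim1$. For
$g\in\mathcal S_m$ and $|y|\le1$, Proposition \ref{p:trans} gives
\[
|\Gamma(u^y-u,g)|\le|\langle\phi,g^{-y}-g\rangle|+\cc|y|^s\|u\|_*\|g\|_*
\lesssim|y|^s\|g\|_s.
\]
Taking $g=u^y-u$, we obtain
\begin{equation}\label{e:reg}
\|u^y-u\|_s\lesssim|y|^s.
\end{equation}

For $n\ge2$ and $y=1/(2n)$, we have $|e_k(y)-1|\ge1$ at all the frequencies
of $\Delta_n$. So \eqref{e:reg} gives $\|\Delta_nu\|\lesssim n^{-2s}$, and
then $\|u\|_{2s}\lesssim1$.

For $n>m$ and the same $y$, we can also write $\Delta_nb=f^y-f$, with
$f=\Delta_nf$ and $\|f\|\le\|\Delta_nb\|$. By Proposition \ref{p:trans},
\eqref{e:L2} and \eqref{e:reg},
\[
|\Gamma(\Delta_nb,u)|\le|\Gamma(f,u^{-y}-u)|+\cc|y|^s\|f\|_*\|u\|_*
\lesssim\log^4(2n)n^{-\beta}.
\]
Summing over $n>m$ gives $|\Gamma(b^\perp,u)|\lesssim m^{-\beta}$.

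\medskip\noindent
{\bf Step 2.} On $\Omega_N$, by \eqref{e:normal},
\[
\langle\phi,D\rangle=\Gamma(D,u)=\xi(u)+\Gamma(b^\perp,u)
+(\widehat\Gamma-\Gamma)(b^\perp,u)-(\widehat\Gamma-\Gamma)(D,u).
\]
The bounds of Step 1 are deterministic and uniform in $\phi$. Taking the
supremum over $\phi$, we get
\[
\|D\|\lesssim\|\xi\|_{-2s}+m^{-\beta}
+\|(\widehat\Gamma-\Gamma)(b^\perp,.)\|_{-s}+m^{-s}\|D\|_s
\quad\text{on }\Omega_N.
\]
Conclude by Proposition \ref{p:noise} and \eqref{e:red}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:main}]
The function $v$ is increasing, and $v(1)=1/N_d\le1$. Let $m$ be the largest
power of $2$ such that $m^{2\beta}v(m)\le1$. Since $\beta\ge1$, we have
$m^2\le N_d$. By Propositions \ref{p:up1} and \ref{p:up2}, the risk of
$\widetilde b_m$ is $\lesssim m^{-2\beta}$. One of the two terms of
$(2m)^{2\beta}v(2m)$ exceeds $1/2$, and so $m^{-2\beta}\le\cc\rho_N$.
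\end{proof}

\section{A matching lower bound}\label{s:lower}
We build correlations which follow the copies. Those which are near a point
$y$ receive a common noise that imitates a change of the drift near $y$.

\begin{proposition}\label{p:low}
For every $H\in(0,1)$ and every dyadic $n\le N$,
\[
\min\Big\{n^{-2\beta},\frac{n^{1/H-1}+\sqrt d\,n^{1/H-3/2}}N\Big\}
\lesssim\mathfrak r_N.
\]
\end{proposition}
\begin{proof}
{\bf Step 1 (the drifts).} For $\omega\in\{-1,1\}^n$, put
$b_\omega:=\delta\sum_{\lambda=1}^n\omega_\lambda\psi_{n,\lambda/n}$. This is
a trigonometric polynomial of degree at most $2n$, bounded by $\cc\delta$
thanks to \eqref{e:psi}. By Bernstein's inequality, it belongs to
$\mathcal B$ if $0<\delta\le n^{-\beta}/\cc$, which we assume.

For $n\ge2$, every class modulo $n$ contains an integer $k$ with
$n/2\le|k|\le n$. By Parseval's identity on the circle and on
$\mathbb Z/n\mathbb Z$,
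\begin{equation}\label{e:sep}
\|b_\omega-b_{\omega'}\|^2\ge\frac{4\delta^2}n
|\{\lambda:\omega_\lambda\ne\omega'_\lambda\}|.
\end{equation}
This is also true for $n=1$.

\medskip\noindent
{\bf Step 2 (the correlations).} Fix $t\in(0,T]$ and the $N$ paths up to time
$t$. Let $z_\lambda(t):=(Q_t^i(\psi_{n,\lambda/n}))_i$, and let
$S_{\lambda j}:=S_j(t,\lambda/n)$ be as in \eqref{e:S}. Denote by
$z_{\lambda j}$ the vector equal to $z_\lambda(t)$ on $S_{\lambda j}$ and to
zero elsewhere. The terms with $z_{\lambda j}=0$ are omitted below. Put
\[
U_{\lambda j}:=\frac{{\rm diag}(z_{\lambda j})}{\|z_{\lambda j}\|_\infty},
\qquad
a_j:=\frac{2^{-j-3}}{\log_2(2n)},
\qquad
\Sigma^0_t:=\sum_{\lambda,j}a_jU_{\lambda j}R_{S_{\lambda j}}U_{\lambda j},
\]
with $R_S$ given by Proposition \ref{p:graph}.(2).

For a given $j$, each index $i$ belongs to at most $2^{j+2}$ of the sets
$S_{\lambda j}$. So the diagonal entries of $\Sigma_t^0$ are at most $1/2$.
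Let $\Sigma_t$ be obtained by raising them to $1$. Then
$\Sigma_t\in\mathcal M$ and $\Sigma_t\succeq{\rm Id}/2$. Moreover, for each
$\lambda$,
\[
\Sigma_t\succeq\sum_j\frac{a_j\,z_{\lambda j}z_{\lambda j}^\top}
{\vartheta_{S_{\lambda j}}\|z_{\lambda j}\|_\infty^2}.
\]
Since $z_\lambda(t)=\sum_jz_{\lambda j}$, Cauchy--Schwarz and \eqref{e:loc}
give
\[
z_\lambda(t)^\top\Sigma_t^{-1}z_\lambda(t)
\le\sum_j\frac{\vartheta_{S_{\lambda j}}\|z_{\lambda j}\|_\infty^2}{a_j}
\lesssim\overline K_n^4n^{2s}w_n(t)^2\sum_j2^{-j}\vartheta_{S_{\lambda j}}.
\]
We have $\sum_\lambda|S_{\lambda j}|\le2^{j+2}N$, and the function
$x\mapsto\min\{x,\sqrt{x/p}\}$ is concave and increasing. By Jensen's
inequality,
\begin{equation}\label{e:info}
\frac1n\sum_\lambda z_\lambda(t)^\top\Sigma_t^{-1}z_\lambda(t)
\lesssim\overline K_n^4w_n(t)^2\mathcal I_n,
\quad\text{where}\quad
\mathcal I_n:=\frac{n^{2s}N}{n+\sqrt{dn}}.
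\end{equation}

\medskip\noindent
{\bf Step 3 (the joint laws).} Let $t_l:=lT/\nu$, with $\nu$ to be chosen, and
let $V$ be a standard Brownian motion in $\mathbb R^N$. Define recursively
\[
dZ_t=R(t)^{1/2}dV_t,\qquad X^i_t=x_0+\sigma\int_0^tK_H(t,u)dZ^i_u,
\]
where $R(t):={\rm Id}$ on $[0,t_1]$ and $R(t):=\Sigma_{t_l}$ on
$(t_l,t_{l+1}]$ for $l\ge1$. Each $Z^i$ is a Brownian motion.

Put $A_\omega(t):=(Q_t^i(b_\omega))_i$. Let $\PP_\omega$ have as density the
stochastic exponential of $\int(R(t)^{-1}A_\omega(t))^\top dZ_t$ at time $T$.
Novikov's condition holds, because $R(t)^{-1}\preceq2\,{\rm Id}$ and
$\int_0^T|A_\omega(t)|^2dt\le\cc\sum_i(1+|X^i|_\gamma)$.

Under $\PP_\omega$, the process $W:=Z-\int_0^\cdot A_\omega(t)dt$ is a
continuous local martingale with bracket $\int_0^\cdot R(t)dt$. By L\'evy's
characterization, its components are Brownian motions, and two distinct
components are independent when their pair is not in $\mathcal R_N$.
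Moreover, $X^i$ solves \eqref{e:sde} with the drift $b_\omega$ and the noise
built on $W^i$. So the law of $(X^1,\dots,X^N)$ belongs to
$\mathcal C(b_\omega)$.

\medskip\noindent
{\bf Step 4 (conclusion).} Let $\omega^\lambda$ be $\omega$ with its
$\lambda$-th sign changed. Then
\[
{\rm KL}(\PP_\omega,\PP_{\omega^\lambda})
=2\delta^2\,\E_\omega\int_0^Tz_\lambda(t)^\top R(t)^{-1}z_\lambda(t)dt.
\]
Let $\overline z_\lambda$ be equal to $0$ on $[0,t_1]$, and to
$z_\lambda(t_l)$ on $(t_l,t_{l+1}]$ for $l\ge1$. The integrand is at most
\[
2\,\overline z_\lambda(t)^\top R(t)^{-1}\overline z_\lambda(t)
+4|z_\lambda(t)-\overline z_\lambda(t)|^2.
\]
The mean of the second term depends only on the law $P_{b_\omega}$ of one
copy. Its time integral tends to $0$ as $\nu\to\infty$, by the continuity of
$t\mapsto Q_t$, \eqref{e:crude} and dominated convergence. Choose $\nu$ such
that this integral is at most $\mathcal I_n$ for all $\omega$ and $\lambda$.
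For the first term, use \eqref{e:info} and the inequality
$w_n(t_l)\le2w_n(t)$ on $(t_l,t_{l+1}]$. We obtain
\[
\frac1n\sum_\lambda{\rm KL}(\PP_\omega,\PP_{\omega^\lambda})
\lesssim\delta^2\mathcal I_n.
\]

We can thus choose $\delta$ such that
$\min\{n^{-2\beta},1/\mathcal I_n\}\lesssim\delta^2$ and such that this
average is at most $1/2$ for every $\omega$. By Pinsker's inequality, the
average total variation distance between $\PP_\omega$ and
$\PP_{\omega^\lambda}$ is then at most $1/2$.

We end with Assouad's argument (see Tsybakov \cite{T}). For any estimator of
$\omega$, the expected number of wrong signs, averaged over $\omega$, is at
least $n/4$. Given an estimator $\overline b$, apply this to the index of the
function $b_\omega$ closest to $\overline b$. By \eqref{e:sep} and the
triangle inequality, $\mathfrak r_N\ge\delta^2/4$. Finally,
$1/\mathcal I_n=(n^{1/H-1}+\sqrt d\,n^{1/H-3/2})/N$.
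\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:main}]
Proposition \ref{p:low} with $n$ of order $N^{1/(2\beta+1/H-1)}$ gives the
first term of $\rho_N$. If $d<1$, this term dominates the second one. Let
$d\ge1$. The second term is obtained with $n$ of order
$(N/\sqrt d)^{1/(2\beta+1/H-3/2)}$ when $H<2/3$, and with $n=1$ when
$H\ge2/3$.
\end{proof}

The same tools apply to the parametric model of \cite{M}, for a bounded drift.

\begin{proposition}\label{p:param}
Let $H\in(0,1)$, let $g\neq0$ be a known bounded Lipschitz function, and let
$\Theta$ be a compact interval of positive length. Under Assumption
\ref{a:graph}, with constants also depending on $g$ and $\Theta$,
\[
\frac{1+\sqrt d}N\lesssim\inf_{\overline\theta}\ \sup_{\theta\in\Theta}\
\sup_{\PP\in\mathcal C(\theta g)}\E[(\overline\theta-\theta)^2]
\lesssim\frac{1+\sqrt d}N.
\]
\end{proposition}
\begin{proof}
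Put $G:=\int_0^TQ_t(g)^2dt$ and $G_N:=N^{-1}\sum_iG(X^i)$. Since $g\ne0$, we
have $P_0(G>0)>0$. By \eqref{e:gir},
$E_{\theta g}(G)\ge E_0(\sqrt G)^2/E_0(1/\mathcal L_{\theta g})\ge1/\cc$. Let
$\overline\theta$ be the projection on $\Theta$ of
\[
\frac1{NG_N}\sum_i\int_0^TQ^i_t(g)dZ^i_t
=\theta+\frac1{NG_N}\sum_i\int_0^TQ^i_t(g)dW^i_t,
\]
or a fixed point of $\Theta$ if $G_N=0$. Split according to whether
$G_N\ge E_{\theta g}(G)/2$. Proposition \ref{p:mom}, whose proof does not use
periodicity, applies to $G$ and to the last stochastic integral. This gives
the upper bound.

For the lower bound, put $z(t):=(Q^i_t(g))_i$ and
$U:={\rm diag}(z(t))/\|z(t)\|_\infty$, with $U:=0$ if $z(t)=0$. Let
$\Sigma_t$ be the matrix $\frac12UR_{\{1,\dots,N\}}U$ with its diagonal raised
to $1$. By Proposition \ref{p:graph}.(2) and \eqref{e:crude},
\[
z(t)^\top\Sigma_t^{-1}z(t)\lesssim N_d\|z(t)\|_\infty^2
\le\cc N_dt^{-2\alpha}\big(1+\max_i|X^i|_\gamma\big).
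\]
Steps 3 and 4 of the proof of Proposition \ref{p:low} then give laws
$\PP_\theta\in\mathcal C(\theta g)$ and
$\PP_{\theta'}\in\mathcal C(\theta'g)$ with
${\rm KL}(\PP_\theta,\PP_{\theta'})\lesssim N_d(\theta-\theta')^2$. Le Cam's
two-point bound concludes.
\end{proof}

\begin{remark}
A condition on the degrees cannot replace Assumption \ref{a:graph}. If the
graph is a disjoint union of cliques of size $d+1$, the copies may coincide
within each clique. The data then reduce to $N/(d+1)$ independent copies. So
the factor $1+|\mathcal R_N|/N$ of \cite{M} describes the worst graphs, while
its square root describes typical ones.
\end{remark}

\section{Conclusion and perspectives}
For copies driven in a common filtration, with a dependence graph satisfying
Assumption \ref{a:graph}, we have obtained the following results, for every
$H\in(0,1)$ and $T>0$, and up to powers of $\log N$:
\begin{enumerate}
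\item A risk bound on a computable estimator of a periodic $\beta$-H\"older
drift, with $\beta\ge1$ (Propositions \ref{p:up1} and \ref{p:up2}).
\item A matching lower bound (Proposition \ref{p:low}), hence the minimax rate
and its transition at $H=2/3$.
\item The minimax rate $(1+\sqrt d)/N$ for the parameter of a bounded
Lipschitz drift (Proposition \ref{p:param}).
\end{enumerate}
Several questions are not treated here. The logarithmic factors have not been
optimized. The dimension $m$ depends on $\beta$ and $d$, and a data-driven
choice would be useful. Periodicity is used throughout the Fourier analysis
of $\Gamma$, and drifts on the whole line would call for weighted norms.
Lastly, our upper bounds cover constant correlation matrices, but our lower
bounds use correlations that depend on the paths. They make no claim on the
smaller model in which the noises are jointly Gaussian.

\begin{thebibliography}{99}
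\bibitem{ACM} C. Amorino, L. Coutin and N. Marie. Fixed-point estimation of
the drift parameter in stochastic differential equations driven by rough
multiplicative fractional noise. arXiv:2507.09787, 2025.
\bibitem{CG} R. Catellier and M. Gubinelli. Averaging along irregular curves
and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{C} P. G. Ciarlet. \emph{The Finite Element Method for Elliptic
Problems.} North-Holland, 1978.
\bibitem{CGC} F. Comte and V. Genon-Catalot. Nonparametric drift estimation
for i.i.d.\ paths of stochastic differential equations. \emph{Ann. Statist.}
48, 2020.
\bibitem{CM19} F. Comte and N. Marie. Nonparametric estimation in fractional
SDE. \emph{Stat. Inference Stoch. Process.} 22, 2019.
\bibitem{CM21} F. Comte and N. Marie. Nonparametric estimation for i.i.d.\
paths of fractional SDE. \emph{Stat. Inference Stoch. Process.} 24, 2021.
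\bibitem{CM23} F. Comte and N. Marie. Nonparametric drift estimation from
diffusions with correlated Brownian motions. \emph{J. Multivariate Anal.}
198, 2023.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse
networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}
165, 2016.
\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou. Drift parameter estimation for
nonlinear stochastic differential equations driven by fractional Brownian
motion. \emph{Stochastics} 91, 2019.
\bibitem{J} S. Janson. Large deviations for sums of partly dependent random
variables. \emph{Random Structures Algorithms} 24, 2004.
\bibitem{Ju} F. Juh\'asz. The asymptotic behaviour of Lov\'asz' $\vartheta$
function for random graphs. \emph{Combinatorica} 2, 1982.
\bibitem{KL} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the
fractional Ornstein--Uhlenbeck type process. \emph{Stat. Inference Stoch.
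Process.} 5, 2002.
\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin. Concentration and
regularization of random graphs. \emph{Random Structures Algorithms} 51, 2017.
\bibitem{L} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE
Trans. Inform. Theory} 25, 1979.
\bibitem{M} N. Marie. On a computable Skorokhod's integral based estimator of
the drift parameter in fractional SDE. arXiv:2301.05341, 2023.
\bibitem{M2} N. Marie. On a calculable Skorokhod's integral based projection
estimator of the drift function in fractional SDE. arXiv:2307.04949, 2023.
\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo. An elementary approach
to a Girsanov formula and other analytical results on fractional Brownian
motions. \emph{Bernoulli} 5, 1999.
\bibitem{NO} D. Nualart and Y. Ouknine. Regularization of differential
equations by fractional noise. \emph{Stochastic Process. Appl.} 102, 2002.
\bibitem{P} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull.
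Amer. Math. Soc.} 49, 2012.
\bibitem{T} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation.}
Springer, 2009.
\bibitem{TV} C. A. Tudor and F. G. Viens. Statistical aspects of the
fractional stochastic calculus. \emph{Ann. Statist.} 35, 2007.
\bibitem{WGR} Y. Wang, Z.-C. Guo and J. Ramon. Learning from networked
examples. arXiv:1405.2600, 2014.
\end{thebibliography}
\end{document}
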